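\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\K{\mathbb{K}}
\def\P{\mathbb{P}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\scrH{\mathscr{H}}
\def\f{\mathbf{f}}
\def\X{\mathbf{X}}
\def\eps{\varepsilon}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\disc}{disc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Lower bounds for multi-homogeneous polynomial system solving\\
Systems without small primitive elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

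\begin{abstract}
Exact solvers describe the solutions of a polynomial system through the minimal polynomial of a primitive element. For multi-homogeneous systems, Safey El Din and Schost bounded the height of this polynomial when the primitive element is a linear form. We ask how much can be saved by allowing an arbitrary rational function.

We consider systems whose equations share a fixed multi-degree $(d_1,\dots,d_m)$, let the height of their coefficients tend to infinity, and determine the worst case up to a factor $4$. If all $d_j\ge2$, there are systems on which every primitive element reaches a fraction $1-1/\min_j d_j-o(1)$ of the known height bound. Written with integer coefficients, its minimal polynomial has bit size at least a constant times the product of the degree and height bounds. For $d-3$ equations of prime degree $d\ge11$, the lower bound on the height also holds for some systems whose Galois group contains the alternating group. The proofs rest on an arithmetic version of Lazarsfeld's bound for the gonality of complete intersection curves.
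\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

Let $\X_1,\dots,\X_m$ be blocks of $n_1,\dots,n_m$ variables, with $N=n_1+\dots+n_m\ge2$, and let $d_1,\dots,d_m$ be positive integers. We call these data a \emph{format}. A \emph{system} of this format is a sequence $\f=(f_1,\dots,f_N)$ of integer polynomials of degree at most $d_j$ in $\X_j$ for all $j$. We write $Z(\f)$ for the set of its complex solutions at which the Jacobian matrix is invertible.

Suppose that the coefficients of $\f$ have absolute value at most $\exp(s)$, and put
\[
D=\binom{N}{n_1\,\cdots\,n_m}d_1^{n_1}\cdots d_m^{n_m},
\qquad
\scrH=sD\sum_{j=1}^m\frac{n_j}{d_j}.
\]
The set $Z(\f)$ has at most $D$ points. Safey El Din and Schost \cite[Proposition~4]{SS} show that it can be described by univariate polynomials of height at most $\scrH+O(1)$, where the constant depends on the format.\footnote{The quantity $\scrH_{\mathbf n}(\boldsymbol\eta,\mathbf d)$ of \cite{SS} equals $D(1+\eta\sum_j n_j/d_j)$, with $\eta=s+\sum_jd_j\log(n_j+1)$. We use this exact value. The simplified estimate that precedes Corollary~2 in \cite{SS} is too small when $\sum_jn_j/d_j>m$ and $s$ is large.} They compute such a description in about $D\scrH$ bit operations, which is close to their bound on its size.

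That bound belongs to a particular way of separating the solutions, namely by a linear form with small coefficients. Any rational function that separates them would also do, and number theorists routinely shrink a defining polynomial by changing the generator of its field. There seems to be much room for this. For $N$ equations of degree $d$, the discriminant of the field of a solution has logarithm $O(N^2Ds)$, so the classical discriminant inequality forces a height of order at most $N^2s$. The known upper bound is $Nd^{N-1}s$.

We show that in the worst case the upper bound is close to the truth, whichever primitive element is used.

\subsection{Bit size and data structures}

The \emph{height} $\hgt(q)$ of a non-zero integer polynomial is the logarithm of the largest absolute value of its coefficients. A system has height at most $s$ if all its equations do. For $q=\sum_kq_kT^k$ in $\Z[T]$, we also put
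\[
\size(q)=\sum_k\log\max(1,|q_k|).
\]

Let $K_\f$ be the $\Q$-algebra of functions on $Z(\f)$ given by polynomials with rational coefficients. It contains every rational function over $\Q$ that is defined on $Z(\f)$. For $\alpha$ in $K_\f$, let $q_\alpha$ be the scalar multiple of
\[
\prod_{x\in Z(\f)}(T-\alpha(x))
\]
that has coprime integer coefficients and positive leading coefficient. We call $\alpha$ a \emph{primitive element} if it takes distinct values on $Z(\f)$. When $\alpha$ is a separating linear form, $q_\alpha$ is the first polynomial in the zero-dimensional parametrization of \cite{SS} with its denominator cleared, and the two notions of height agree.

\subsection{Main results}

Throughout, the format is fixed, and implied constants may depend on it.

\subsubsection{The best possible height}

Define
\[
\sigma=\frac1N\Big(\sum_{j=1}^m\frac{n_j}{d_j}-\max\{n_j\mid d_j=1\}\Big),
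\]
where the maximum of the empty set is $0$. If $D\ge2$, then $0<\sigma<1$.

\begin{theorem}\label{thm:main}
Fix a format with $D\ge2$, put $\tau=\min(\sigma,1/2)$, and let $\eps>0$.
\begin{enumerate}
\item Every system $\f$ of height at most $s$ with $Z(\f)\neq\emptyset$ has a separating linear form $\lambda$ such that
\[
\hgt(q_\lambda)\le\sigma NDs+O(1).
\]
\item For every sufficiently large $s$, there is a system $\f$ of height at most $s$ such that $Z(\f)$ consists of $D$ real points, $K_\f$ is a field, and every primitive element $\alpha$ satisfies
\[
\hgt(q_\alpha)\ge\big(\tau(1-\tau)-\eps\big)NDs
\qquad\text{and}\qquad
\size(q_\alpha)\ge\frac D{18}\hgt(q_\alpha).
\]
\end{enumerate}
\end{theorem}

Since $\tau(1-\tau)>\sigma/4$, the two height bounds are within a factor $4$ in every format. If all $d_j\ge2$, then $\sigma NDs=\scrH$ and $\sigma\le1/\min_jd_j$, so the lower bound is at least
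\[
\Big(1-\frac1{\min_jd_j}-o(1)\Big)\scrH\qquad(s\to\infty).
\]
Thus even the leading constant of \cite{SS} is nearly optimal when the degrees are large, and output size $\Omega(D\scrH)$ cannot be avoided. For $N$ quadrics in $N$ variables, every integer defining polynomial for these systems has $\Omega(N4^Ns)$ bits.

\subsubsection{Systems with large Galois group}

The fields in Theorem~\ref{thm:main} may have subfields, so one could still hope to describe them compactly by a tower of extensions. The next examples have none other than $\Q$.

\begin{theorem}\label{thm:alt}
Let $d\ge11$ be prime and let $\eps>0$. Consider the format of $N=d-3$ equations of degree $d$ in $N$ variables, so that $D=d^N$ and $\scrH=Nd^{N-1}s$. For every sufficiently large $s$, there is a system $\f$ of height at most $s$ with $D$ solutions, whose Galois group contains the alternating group $A_D$, and such that every $\alpha\in K_\f\setminus\Q$ satisfies
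\[
\hgt(q_\alpha)\ge\Big(1-\frac1d-\eps\Big)\scrH
\qquad\text{and}\qquad
\size(q_\alpha)\ge30^{-d}D\hgt(q_\alpha).
\]
\end{theorem}

Here $30^{-d}D=D^{1-o(1)}$ as $d\to\infty$. We can also compare the height with the discriminant $\Delta_K$ of the field.

\begin{corollary}\label{cor:disc}
For every prime $d\ge11$, there are infinitely many number fields $K$ of degree $D=d^{d-3}$, with Galois group $A_D$ or $S_D$, all of whose integer defining polynomials have height at least
$d^{-2}\log|\Delta_K|\ge(\log D)^{-2}\log|\Delta_K|$.
\end{corollary}

\subsubsection{The underlying inequality}

Put $Y=\P^{n_1}\times\dots\times\P^{n_m}$. By a \emph{form} on $Y$ we mean a multi-homogeneous polynomial. The \emph{weight} of a multi-degree $a\in\Z^m$ is
\[
\xi(a)=\frac1N\sum_{j=1}^m\frac{n_ja_j}{d_j}.
\]
Let $\Phi_0,\dots,\Phi_N$ be integer forms of multi-degree $(d_1,\dots,d_m)$ with no common zero on $Y$. They define a finite flat map $\Phi:Y\to\P^N$ of degree $D$. Its fibre $Z_y$ over a rational point $y$ is cut out by $N$ linear combinations of the $\Phi_i$. We write $K_y$ for the coordinate ring of $Z_y$, and define $q_\alpha$ for $\alpha\in K_y$ as above.

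Let $\Theta\in\Z[y_0,\dots,y_N]$ be a squarefree homogeneous polynomial, of degree $\theta$, such that $\Phi$ is \'etale over $\{\Theta\ne0\}$. We represent $y$ by a vector of coprime integers and put
\[
h(y)=\log\max_i|y_i|,\qquad \dft(y)=\theta h(y)-\log\rad\Theta(y).
\]
Here $\rad$ denotes the product of the prime divisors of a non-zero integer. The \emph{defect} $\dft(y)$ lies between $-O(1)$ and $\theta h(y)$. It is small when $\Theta(y)$ has its expected size and is nearly squarefree.

\begin{theorem}\label{thm:fibre}
Fix $\Phi$ and $\Theta$ as above, a rational number $0<\tau\le1/2$, and $\eps>0$. There are a thin set $\cT\subset\P^N(\Q)$ and a constant $c$ such that the following holds for all $y\in\P^N(\Q)\setminus\cT$. We have $\Theta(y)\ne0$, the ring $K_y$ is a field, and every $\alpha\in K_y$ either is a quotient of two forms over $\Q$ with the same multi-degree of weight less than $\tau$, or satisfies
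\[
\hgt(q_\alpha)\ge D\Big(\big(\tau(1-\tau)-\eps\big)h(y)-\dft(y)\Big)-c.
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:alt} come from two maps $\Phi$ for which we can prove that the defect is usually bounded. One expects this for every $\Phi$, but it is an open problem on squarefree values of polynomials. We therefore make no claim about systems with independent random coefficients.

There are three further limitations. We do not treat equations with different multi-degrees, such as the Lagrange systems of \cite{SS}. The bounds on $\size$ concern polynomials written with integer coefficients. Finally, the thresholds on $s$ are not explicit, so our results constrain bounds that are linear in $s$, and not bounds with extra powers of $\log s$.

\subsection{Related work}

\subsubsection{Polynomial systems}

The height bounds of \cite{SS} rely on the arithmetic intersection theory of D'Andrea, Krick and Sombra \cite{DKS}. For generic dense systems over $\Q$, van der Hoeven and Lecerf \cite{HL} reach a cost close to the expected size of the usual parametrization. The lower bounds of Castro, Giusti, Heintz, Matera and Pardo \cite{CGHMP} concern a restricted class of elimination algorithms. We know of no earlier lower bound that matches the multi-homogeneous height bound up to an absolute constant, in all formats and for all primitive elements.

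\subsubsection{Small generators of number fields}

Ruppert \cite{Rup} asked how small a defining polynomial of a field $K$ of degree $D$ can be. Vaaler and Widmer \cite{VW1} found one of height at most $\frac12\log|\Delta_K|+O_D(1)$ whenever $K$ has a real embedding; see Bhargava and Vemulapalli \cite{BV} for recent upper bounds.

In the other direction, the height is always at least $\log|\Delta_K|/(2D-2)-O_D(1)$. Silverman's relative version of this inequality \cite{Sil} is much stronger when $K$ has a subfield of small index, and Widmer \cite{Wid} uses it in this way; see also \cite{VW2}. Applied to the equations $X_i^d=p_i/p_0$, with primes $p_i$ and after lattice reduction, it gives the lower bound $(\frac12-o(1))\scrH$. So for one block of variables, the constant $\frac12$ is within reach of classical methods. For fields without subfields, the earlier examples known to us, such as those of Dubickas \cite{Dub} in prime degree, give a lower bound of order $D^{-1}\log|\Delta_K|$. For the degrees it covers, Corollary~\ref{cor:disc} replaces $D^{-1}$ by $(\log D)^{-2}$.

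\subsubsection{Gonality}

Over a function field, our question asks for the least degree of a function on a curve. Lazarsfeld \cite[Exercise~4.12]{Laz} proved that a smooth complete intersection of $N-1$ hypersurfaces of degree $d$ in $\P^N$ has gonality at least $(d-1)d^{N-2}$. Hotchkiss, Lau and Ullery \cite{HLU} showed, under conditions on the degrees, that the maps of small degree on complete intersection curves are projections. Section~\ref{sec:geom} follows Lazarsfeld's use of Bogomolov instability, adapted to singular curves and to products of projective spaces.

Bogomolov's inequality has an arithmetic analogue \cite{Mor}, which we do not use. We pass to number fields through the standard fact that a big divisor gives a height inequality, and we obtain bigness from the theorem of Boucksom, Demailly, P\u{a}un and Peternell \cite{BDPP}.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes notation and states the geometric form of our inequality, Proposition~\ref{prop:geom}, which is proved in Section~\ref{sec:geom}. Section~\ref{sec:fibre} deduces Theorem~\ref{thm:fibre} from it. The two families of examples are built in Sections~\ref{sec:main} and~\ref{sec:alt}.

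\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notions}

We write $h$ for the absolute logarithmic Weil height and $\|\cdot\|$ for the maximum norm. Comparing with the Mahler measure gives
\begin{equation}\label{eq:mahler}
\hgt(q_\alpha)=\sum_xh(\alpha(x))+O(1),
\end{equation}
where $x$ runs over the solutions.

A subset of $\P^N(\Q)$ is \emph{thin} if it lies in a finite union of proper subvarieties and of sets $\pi(W(\Q))$, where $W$ is integral and $\pi:W\to\P^N$ is dominant and generically finite of degree at least $2$. We use two facts from \cite[Chapters 9 and 13]{Ser}. A thin set is represented by $o(Q^{N+1})$ integer vectors of norm at most $Q$. Outside a thin set, the Galois group of $Z_y$ is that of the generic fibre of $\Phi$; in particular, $K_y$ is a field.

\subsection{The Chow ring}

Let $L$ be the class of $\cO(d_1,\dots,d_m)$ on $Y$. For $a\in\Z^m$, let $H$ be the class of $\cO(a)$, and put
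\[
b_j=\frac{a_j}{d_j},\qquad\xi=\xi(a),\qquad V=\frac1N\sum_jn_j(b_j-\xi)^2.
\]
Comparing coefficients in the identity $(L+tH)^N=D\prod_j(1+tb_j)^{n_j}$ gives
\begin{equation}\label{eq:chow}
L^N=D,\qquad HL^{N-1}=D\xi,\qquad H^2L^{N-2}=D\Big(\xi^2-\frac V{N-1}\Big).
\end{equation}

\subsection{Functions on a fibre}

Fix $\Phi$, $\Theta$ and $\tau$ as in Theorem~\ref{thm:fibre}. Let $\K$ be a field of characteristic zero, and let $y\in\P^N(\K)$ satisfy $\Theta(y)\ne0$. A \emph{relation} for $\alpha\in K_y$ is a pair $(A,A')\neq(0,0)$ of forms over $\K$, with the same multi-degree, such that $A=\alpha A'$ on $Z_y$. We call $\alpha$ \emph{free} if it has no relation of weight less than $\tau$.

Only finitely many non-negative multi-degrees have weight less than $\tau$. Freeness thus says that finitely many linear maps are injective. It is an open condition on $(y,\alpha)$, and it is unchanged by extending $\K$.

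\begin{lemma}\label{lem:quot}
If $K_y$ is a field and $(A,A')$ is a relation for $\alpha$ of weight less than $1$, then $A'$ vanishes at no point of $Z_y$, so that $\alpha=A/A'$.
\end{lemma}

\begin{proof}
Otherwise $A'$, and hence $A$, vanishes on all of $Z_y$. Let $\ell$ be a general line through $y$. The curve $\Phi^{-1}(\ell)$ is smooth: away from $Z_y$ by Bertini's theorem, and along $Z_y$ because $\Phi$ is \'etale there. It is connected, being a complete intersection of ample divisors. By \eqref{eq:chow}, $A$ and $A'$ restrict to sections of a line bundle of degree less than $D$ on this curve. They have $D$ zeros, so they vanish on it. These curves cover a dense subset of $Y$. Hence $A=A'=0$, a contradiction.
\end{proof}

The degree of a map $y$ from a projective curve to a projective space means $\deg y^*\cO(1)$.

\begin{proposition}\label{prop:geom}
Let $B$ be a smooth connected projective curve over $\C$, and let $y:B\to\P^N$ be a map of degree $\delta$ with $\Theta(y)\not\equiv0$. Suppose that $C=B\times_{\P^N}Y$ is integral. Let $P$ be an effective Cartier divisor on $C$, and let $\gamma\in H^0(C,\cO_C(P))$ be free over $\C(B)$. Then
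\[
\deg P\ge\tau(1-\tau)D\delta.
\]
\end{proposition}

\section{The height inequality: proof of Theorem~\ref{thm:fibre}}\label{sec:fibre}

Let $U$ be the variety over $\Q$ of pairs $(y,\alpha)$ with $\Theta(y)\ne0$ and $\alpha\in K_y$ free. It is an open subset of the vector bundle $\Phi_*\cO_Y$. We shall restate Proposition~\ref{prop:geom} as a linear inequality between the degrees of three maps on curves in $U$, and then turn degrees into heights.

\subsection{Measuring denominators}

The curve $C$ may be singular, so a function with few poles on its normalization may need a larger divisor $P$. We measure the excess by traces.

Let $\mathcal I$ be the ideal sheaf of the reduced divisor underlying $\Theta(\Phi)=0$. The ramification divisor of $\Phi$ is the divisor of $\Theta(\Phi)$ minus this reduced divisor. Hence the dual of $\Phi_*\cO_Y$ for the trace form is locally $\Theta^{-1}\Phi_*\mathcal I$. Choose $e\ge\theta$, and forms $g_1,\dots,g_r$ over $\Q$ of class $eL$ that generate the sheaf $(\Phi_*\mathcal I)(e)$.

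The graded ring $\bigoplus_kH^0(Y,kL)$ is finite over $\Q[\Phi_0,\dots,\Phi_N]$. It contains $g_i^D/\Theta(\Phi)$, since ramification indices are at most $D$. After multiplying the $g_i$ by a positive integer, we may assume that
\begin{equation}\label{eq:integral}
g_i^D/\Theta(\Phi)\ \text{ is integral over }\ \Z[\Phi_0,\dots,\Phi_N].
\end{equation}
A non-zero vector $y$ defines a homomorphism from this graded ring to $K_y$. It sends a form $g$ of class $kL$ to $g(y)=g\cdot(y_l/\Phi_l)^k$, for any $l$ with $y_l\ne0$, and it sends each $\Phi_i$ to $y_i$.

For $(y,\alpha)$ in $U$, let $q=\sum_kq_kT^k$ be a non-zero scalar multiple of the characteristic polynomial of $\alpha$, and write
\[
w(T)=\frac{q(T)}{T-\alpha}=\sum_kw_kT^k\in K_y[T].
\]
Define three morphisms from $U$ to projective spaces by
\[
\psi_1=[y],\qquad\psi_2=[q],\qquad
\psi_3=\Big[\big(y_l^{e-\theta}q_k\big)_{l,k}:\big(\Tr(g_i(y)w_k)/\Theta(y)\big)_{i,k}\Big].
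\]
The last is well defined, because all its coordinates have degree $e-\theta$ in $y$ and degree $1$ in $q$. The map $(\psi_1,\psi_2)$ has finite fibres.

\begin{lemma}\label{lem:deg}
Let $B$ be a smooth connected projective curve over $\C$, and let $(y,\alpha)\in U(\C(B))$ be such that $K_y$ is a field. Let $\delta_i$ be the degree of the map induced on $B$ by $\psi_i$. Then
\[
\delta_2+D\big(\delta_3-\delta_2-(e-\theta)\delta_1\big)\ge\tau(1-\tau)D\delta_1.
\]
\end{lemma}

\begin{proof}
The curve $C=B\times_{\P^N}Y$ is flat over $B$ with integral generic fibre, so it is integral. Let $\pi:C\to B$ be the projection.

At a point $b\in B$ with local parameter $t$, scale the vectors $y$ and $q$ so that they are regular and non-zero at $b$. Let $-\iota_b\le0$ be the least order at $b$ of a coordinate of $\psi_3$. Then
\[
\sum_b\iota_b=\delta_3-\delta_2-(e-\theta)\delta_1.
\]
Near $b$, the linear forms $u\mapsto\Tr(g_i(y)u)/\Theta(y)$ generate the dual of $\pi_*\cO_C$. Hence all $t^{\iota_b}w_k$ are regular on $C$ above $b$.

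Call $b$ \emph{bad} if $\Theta(y(b))=0$. Choose $z\in\C$ such that $q(z)\ne0$ and such that, with the scaling above, $q(z)$ is a unit at each of the finitely many bad points. The function
\[
\gamma=\frac1{z-\alpha}=\frac{w(z)}{q(z)}
\]
is free, since $\alpha$ is. Above a bad point, $t^{\iota_b}\gamma$ is regular. Above any other point $b$, the map $\pi$ is \'etale, and Gauss's lemma shows that the zeros of $z-\alpha$ have total multiplicity $\operatorname{ord}_bq(z)$. These zeros therefore form a Cartier divisor $P_0$ of degree $\delta_2$. Apply Proposition~\ref{prop:geom} with $P=P_0+\pi^*\sum_b\iota_bb$.
\end{proof}

\begin{lemma}\label{lem:arith}
For $(y,\alpha)\in U(\Q)$, let $h_i$ be the height of $\psi_i(y,\alpha)$. Then
\[
h_3-h_2-(e-\theta)h_1\le\dft(y)+O(1).
\]
\end{lemma}

\begin{proof}
Take $y$ with coprime integer entries and $q=q_\alpha$. By Gauss's lemma, the values of the $w_k$ on $Z_y$ are algebraic integers. The Mahler measure of each conjugate of $w$ is at most that of $q$, so these values are $O(\|q\|)$. By compactness of $Y(\C)$, the values of $g_i(y)$ are $O(\|y\|^e)$.

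By \eqref{eq:integral}, each value of $g_i(y)^D$ is $\Theta(y)$ times an algebraic integer. So the values of $g_i(y)w_k$ are integral, with positive valuation at every place dividing $\Theta(y)$. Their sum $\Tr(g_i(y)w_k)$ is thus an integer divisible by $\rad\Theta(y)$.

After multiplication by $\Theta(y)/\rad\Theta(y)$, the coordinates of $\psi_3$ become integers of absolute value $O(\|y\|^e\|q\|/\rad\Theta(y))$. Hence $h_3\le eh_1+h_2-\log\rad\Theta(y)+O(1)$.
\end{proof}

\subsection{From curves to rational points}

We use the following theorem \cite[Theorem~2.2]{BDPP}. A $\Q$-divisor $M$ on a smooth complex projective variety $W$ of dimension $n$ is pseudo-effective if $\mu^*M\cdot A_1\cdots A_{n-1}\ge0$ for every birational morphism $\mu:W'\to W$ from a smooth projective variety and all very ample $A_i$ on $W'$.

\begin{lemma}\label{lem:transfer}
Let $c_1,c_2,c_3\in\Q$ be such that $\sum_ic_i\delta_i\ge0$ for all $B$ and $(y,\alpha)$ as in Lemma~\ref{lem:deg}. For every rational $\eps'>0$, there is a thin set $\cT$ such that $\sum_i(c_i+\eps')h_i$ is bounded below on the points $(y,\alpha)\in U(\Q)$ with $y\notin\cT$.
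\end{lemma}

\begin{proof}
By Noetherian induction, it suffices to prove the claim on a dense open subset of each integral closed subvariety $W$ of $U$.

If $\psi_1$ is not dominant on $W$, then $\psi_1(W(\Q))$ is thin. Suppose that it is dominant, but that $\Q(\P^N)$ is not algebraically closed in $\Q(W)$. On a dense open subset, $\psi_1$ then factors through a generically finite map of degree at least $2$. The rational points of that subset again have thin image.

In the remaining case, $\Q(W)$ is a regular extension of $\Q(\P^N)$. So $W$ and its finite \'etale cover $W\times_{\P^N}Y$ are geometrically integral. Let $\overline W$ be a smooth projective model of $W$ on which the $\psi_i$ are morphisms, and put $M_i=\psi_i^*\cO(1)$.

Take $\mu:W'\to\overline W_\C$ and $A_1,\dots,A_{n-1}$ as in the theorem above. General members of the systems $|A_i|$ meet in a smooth curve $B$ whose generic point maps to $W$. By Bertini's irreducibility theorem, the cover $W\times_{\P^N}Y$ stays irreducible over $B$. The hypothesis thus shows that $\sum c_iM_i$ has non-negative degree on $B$. Hence $\sum c_iM_i$ is pseudo-effective.

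The divisor $\sum M_i$ is big, because $(\psi_1,\psi_2)$ has finite fibres on $W$. So $\sum(c_i+\eps')M_i$ is big, and some positive multiple of it is effective. The associated height is bounded below outside the support of that effective divisor \cite[Chapter~2]{Ser}.
\end{proof}

\subsection{Conclusion}

Apply Lemma~\ref{lem:transfer} to the inequality of Lemma~\ref{lem:deg}. Enlarge $\cT$ so that, outside it, $\Theta(y)\ne0$ and $K_y$ is a field. Let $y\notin\cT$ and $\alpha\in K_y$. If $\alpha$ is not free, Lemma~\ref{lem:quot} gives the first alternative of Theorem~\ref{thm:fibre}.

If $\alpha$ is free, then $h_1=h(y)$ and $h_2=\hgt(q_\alpha)$. Lemmas~\ref{lem:arith} and~\ref{lem:transfer} give
\[
h_2+D\dft(y)\ge\tau(1-\tau)Dh_1-\eps'(h_1+h_2+h_3)-O(1).
\]
We may assume $h_2\le Dh_1$, since otherwise the claimed bound is clear. As $h_3\le h_2+eh_1+O(1)$, the term involving $\eps'$ is then at most $\eps'(1+e+2D)h_1+O(1)$. Taking $\eps'$ small enough proves the theorem. \qed

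\section{The main construction: proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The upper bound}

Write $x_j\in\P^{n_j}$ for the $j$th block of a solution $x$. The inequality $[S']_\Z\le\boldsymbol\chi'(\boldsymbol\eta,\mathbf d)$ of \cite[Section~6]{SS} holds coefficient by coefficient in the arithmetic Chow ring of \cite{DKS}. Its $j$th height coefficient reads
\[
\sum_{x\in Z(\f)}h(x_j)\le\frac{n_j}{d_j}Ds+O(1).
\]
If some $d_j$ equals $1$, choose such an index $j_0$ with $n_{j_0}$ maximal. Two distinct points of $Z(\f)$ cannot differ only in block $j_0$: the system would vanish on the line through them, whereas they are isolated solutions. So there is a separating linear form $\lambda$, with integer coefficients bounded in terms of the format, that does not involve $\X_{j_0}$. If no $d_j$ equals $1$, we use all blocks.

In both cases, $h(\lambda(x))$ is at most the sum of the $h(x_j)$ over the blocks used, plus $O(1)$. The first part of the theorem follows from \eqref{eq:mahler}.

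\subsection{Choosing a fibre}

For $y=(y_0,\dots,y_N)$, put $F_y=y_0T^N+\dots+y_N$.

\begin{lemma}\label{lem:sieve}
Suppose that $\Theta$ is a non-empty squarefree product of linear forms and possibly of $\disc F_y$. Let $\cT$ be thin and let $\kappa>0$. There is a constant $c$ such that, for large $Q$, all but at most $\kappa Q^{N+1}$ of the vectors $y$ of coprime integers with $\|y\|\le Q$ have the following properties:
\begin{enumerate}
\item $y\notin\cT$, $\Theta(y)\ne0$, $h(y)\ge\log Q-c$ and $\dft(y)\le c$;
\item there are $N$ independent integer vectors orthogonal to $y$, of norm at most $cQ^{1/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard finitely many sets, each of arbitrarily small upper density. We begin with $\cT$ and with the vectors for which $|\Theta(y)|\le\rho Q^\theta$, for a small $\rho>0$. For the first property, it remains to bound $|\Theta(y)|/\rad\Theta(y)$.

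Let $M$ be large. Since $\Theta$ is squarefree, $p^2$ divides $\Theta(y)$ on a proportion $O(p^{-2})$ of the classes modulo $p^2$. The vectors for which this happens with a prime $M<p\le\sqrt Q$ thus have upper density $O(1/M)$. For $p>\sqrt Q$ there are three cases, each involving $o(Q^{N+1})$ vectors.
\begin{itemize}
\item The prime $p$ divides the values of two different factors. Ekedahl's sieve \cite{Eke} applies: for two coprime polynomials, the upper density of the vectors at which they have a common prime factor larger than $M'$ tends to $0$ as $M'\to\infty$.
\item The square $p^2$ divides the non-zero value of a linear factor. Then $p=O(\sqrt Q)$, and each prime accounts for $O(Q^N)$ vectors.
\item The square $p^2$ divides $\disc F_y$. For $N\ge3$, Bhargava, Shankar and Wang \cite[Theorem~5]{BSW} show that only $o(Q^{N+1})$ binary forms of norm at most $Q$ have discriminant divisible by the square of a squarefree integer larger than $\sqrt Q$. For $N=2$ we have $p\le3Q$, and Ekedahl's sieve lets us assume $p\nmid y_0$. Then $y_0$ and $y_1$ determine $y_2$ modulo $p^2$, which leaves $O(Q^2)$ vectors for each prime.
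\end{itemize}
For each prime $p\le M$, the density of the vectors with $p^k\mid\Theta(y)$ tends to $0$ as $k\to\infty$. Discarding them for a large $k$ gives the first property.

Next, let $u$ be a vector of coprime integers with $\|u\|\le\rho Q^{1/N}$. The lattice orthogonal to $u$ has covolume at least $\|u\|$ and contains $N$ independent vectors of norm at most $\|u\|$. So it has $O(Q^N/\|u\|)$ points of norm at most $Q$. Summing over $u$ gives $O(\rho^NQ^{N+1})$ vectors $y$, which we discard.

For the remaining $y$, the orthogonal lattice has covolume $O(Q)$ and first minimum at least $\rho Q^{1/N}$. By Minkowski's second theorem, its last minimum is $O(\rho^{1-N}Q^{1/N})$.
\end{proof}

Let $\Omega\subset\R^{N+1}$ be a non-empty open cone. The vectors of coprime integers in $\Omega$ have positive lower density. So for small $\kappa$ and all large $Q$, we can choose $y\in\Omega$ as in the lemma. If $u_1,\dots,u_N$ are the vectors in its second item, the forms
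\begin{equation}\label{eq:system}
f_i=\sum_{k=0}^Nu_{i,k}\Phi_k\qquad(1\le i\le N)
\end{equation}
cut out the reduced scheme $Z_y$. Given a large $s$, take $Q=\exp(N(s-c'))$ for a suitable constant $c'$. Then
\begin{equation}\label{eq:choice}
\hgt(f_i)\le s,\qquad h(y)\ge Ns-O(1),\qquad\dft(y)=O(1).
\end{equation}
If $Z_y$ has no point at infinity, dehomogenizing gives a system $\f$ with $Z(\f)=Z_y$.

\subsection{From height to bit size}

A polynomial of large height may have only one large coefficient. Many real roots prevent this.

\begin{lemma}\label{lem:size}
Let $q\in\Z[T]$ have degree $D$ and at least $R$ real roots, and suppose that $q(0)\ne0$. Then
\[
\size(q)\ge\frac{R^2}{17D}\hgt(q)-O_D(1).
\]
\end{lemma}

\begin{proof}
For $R\le16$, this follows from $\size(q)\ge\hgt(q)$ and $R\le D$. Let $R\ge17$. It suffices to prove the bound along a subsequence of any given sequence of such polynomials.

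Let $\varphi$ be the least concave function on $[0,D]$ with $\varphi(k)\ge\log|q_k|$ for all $k$. Since $\varphi(0)$ and $\varphi(D)$ are non-negative,
\[
\varphi(k)\ge\hgt(q)\min(k,D-k)/D.
\]
Order the roots by modulus. Along a subsequence, they fall into fixed consecutive groups, with ratios of moduli that stay bounded within a group and tend to $0$ or $\infty$ between groups. We may also fix the number of real roots in each group.

Consider a group formed by the roots numbered $i+1,\dots,j$, of which $R'$ are real. Let $\rho$ be the modulus of one of them. Along a further subsequence, $q(\rho T)/\|q(\rho T)\|$ converges to a real polynomial $g$ whose monomials lie between $T^i$ and $T^j$. It has at least $R'$ non-zero real roots, counted with multiplicity. By Descartes' rule, it has at least $R'/2+1$ monomials. If $T^k$ is one of them, then
\[
\log|q_k|+k\log\rho\ge\max_l\,(\log|q_l|+l\log\rho)-O(1),
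\]
and therefore $\log|q_k|\ge\varphi(k)-O(1)$.

Consecutive groups share at most one index, so we obtain at least $R/2+1$ such indices $k$. The sum of $\min(k,D-k)$ over $t$ distinct indices is at least $\lfloor(t-1)^2/4\rfloor$. We conclude with $\lfloor R^2/16\rfloor\ge R^2/17$.
\end{proof}

\subsection{The systems}

Let $P_j$ be the monic Chebyshev polynomial of degree $d_j$, so that $P_j(2\cos t)=2\cos(d_jt)$. Its critical values lie in $\{-2,2\}$, and every point of $(-2,2)$ has $d_j$ real preimages. Identify a point of $\P^{n_j}$ with the polynomial $A_j=\sum_{k=0}^{n_j}X_{j,k}u^{n_j-k}$, and define $\Phi$ by
\[
\sum_{k=0}^N\Phi_kT^{N-k}=\prod_{j=1}^m\operatorname{Res}_u\big(A_j(u),\,T-P_j(u)\big).
\]
The $\Phi_k$ have multi-degree $(d_1,\dots,d_m)$. They have no common zero, since each resultant is a non-zero polynomial in $T$ when $A_j\ne0$. Put
\[
\Theta(y)=y_0\,F_y(2)\,F_y(-2)\,\disc F_y.
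\]

Suppose that $\Theta(y)\ne0$. A point of $Z_y$ is obtained by splitting the roots of $F_y$ into labelled sets of sizes $n_1,\dots,n_m$, and choosing a preimage under $P_j$ of each root in the $j$th set. These preimages are the roots of $A_j$. We get $D$ distinct points, so $\Phi$ is \'etale over $y$. None of them is at infinity, since $y_0\neq0$. They are all real if $y$ lies in the open cone $\Omega$ where $F_y$ has $N$ distinct roots in $(-2,2)$.

Suppose that a primitive element is a quotient of forms of multi-degree $a$. If $d_j\ge2$, changing one preimage gives two points that differ only in block $j$, so $a_j\ge1$. For $i\ne j$, exchanging a root of the $i$th set with one of the $j$th set gives two points that differ only in these two blocks, so $a_i$ and $a_j$ are not both zero. Thus at most one $a_j$ vanishes, and for that index $d_j=1$. It follows that $\xi(a)\ge\sigma\ge\tau$.

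Every primitive element therefore satisfies the inequality of Theorem~\ref{thm:fibre}, which we apply with $\eps/2$. Choosing $y\in\Omega$ and $\f$ as in \eqref{eq:system} and \eqref{eq:choice} gives the height bound of Theorem~\ref{thm:main}. We may assume $\eps<\tau(1-\tau)$, so that this height tends to infinity with $s$. Lemma~\ref{lem:size}, with $R=D$, then gives the size bound. \qed

\subsection{Example}

Take $m=N$ and $n_j=d_j=1$ for all $j$. Then $D=N!$ and $\tau=1/2$. Outside a thin set, $K_y$ is the splitting field of $F_y$. Theorem~\ref{thm:fibre} and Lemma~\ref{lem:sieve} give the following, for fixed $N\ge2$ and $\eps>0$. For almost all polynomials $F$ of degree $N$ with coprime integer coefficients, every generator of the splitting field has Weil height at least $(\frac14-\eps)\hgt(F)$. A single root of $F$ has Weil height only $\hgt(F)/N+O(1)$.

\section{Application to prescribed critical values}\label{sec:alt}

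We now prove Theorem~\ref{thm:alt}. The systems ask for the polynomials of degree $d$ with given critical values. The corresponding map $\Phi$ is a labelled version of the Lyashko--Looijenga map \cite{Loo}.

\subsection{The map and its ramification}

Let $d\ge11$ be prime and $N=d-3$. Use coordinates $z_0,\dots,z_N$ on $Y=\P^N$, and put $z_{N+1}=0$ and $y_{N+1}=0$. Define
\[
\Phi_i=d!\int_0^{z_i}\prod_{l=0}^{N+1}(u-z_l)\,du\qquad(0\le i\le N+1).
\]
These are integer forms of degree $d$, and $\Phi_{N+1}=0$. Suppose that they all vanish and that the $z_i$ take $r$ distinct values. The antiderivative, of degree $d$, then has at least $d-1+r$ roots counted with multiplicity. Hence $r=1$ and $z=0$. So $\Phi_0,\dots,\Phi_N$ have no common zero on $Y$.

The substitution $u=z_j+t(z_i-z_j)$ gives
\begin{equation}\label{eq:cube}
\Phi_i-\Phi_j=(z_i-z_j)^3R_{ij},\qquad
R_{ij}\big|_{z_i=z_j}=-\frac{d!}6\prod_{l\ne i,j}(z_i-z_l).
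\end{equation}
Thus $\Phi$ has ramification index $3$ along the hyperplane $z_i=z_j$, which it maps onto $y_i=y_j$ with degree $d^{N-1}$. These hyperplanes contribute $2\binom{N+2}2=(N+1)(d-1)$ to the degree of the ramification divisor. That is its whole degree, so there is no other ramification. We may therefore take
\[
\Theta=\prod_{0\le i<j\le N+1}(y_i-y_j).
\]
The local monodromy around each component of $\Theta=0$ is a product of $d^{N-1}$ disjoint $3$-cycles.

\subsection{The Galois group}

Let $G\subset S_D$ be the monodromy group of $\Phi$ over $\C$. It is transitive, and it is generated by the conjugates of the local monodromies.

\begin{lemma}
The group $G$ is primitive.
\end{lemma}

\begin{proof}
Let $\Phi=\phi'\circ\phi$ be a factorization into finite maps through a normal variety $W$. We must show that one factor has degree $1$. Call a pair $\{i,j\}$ \emph{inner} if $\phi$ is ramified along $z_i=z_j$, and \emph{outer} otherwise. Since $3$ is prime, $y_i=y_j$ is not a branch divisor of $\phi'$ when $\{i,j\}$ is inner.

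If all pairs are inner, $\phi'$ is \'etale by purity of the branch locus, so it has degree $1$.

If all pairs are outer, $\phi$ is \'etale over the smooth locus of $W$. The preimage of that locus is simply connected, since its complement in $\P^N$ has codimension at least $2$. So $\phi$ is Galois. Its deck transformations are automorphisms of $\P^N$ that preserve $\Phi$, and hence each hyperplane $z_i=z_j$. They fix the $N+2$ points where all but one of the $z_i$ agree. These points form a projective frame, so $\phi$ has degree $1$.

In the remaining case, there are an inner pair $\{i,j\}$ and an outer pair $\{i,l\}$ with a common index. Let $z$ be a general point of $z_i=z_j=z_l$. Its image is a general point of $y_i=y_j=y_l$. The germ of $\phi'$ at $\phi(z)$ is a normal cover, branched at most over the two transversal hyperplanes $y_i=y_l$ and $y_j=y_l$. Their local complement has abelian fundamental group, so this germ is Galois. It is ramified along one component above $y_i=y_l$, and therefore along all of them.

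Hence $\Phi$ is ramified along every component of $\Phi_i=\Phi_l$ through $z$. But by \eqref{eq:cube}, $R_{il}$ vanishes at $z$ and is not divisible by $z_i-z_l$. This gives an unramified component through $z$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:alt}
The group $G$ contains $A_D$.
\end{lemma}

\begin{proof}
We use a theorem of Liebeck and Saxl \cite[Theorem~2]{LS}. If a primitive group $G$ of degree $D$ has a non-identity element that moves fewer than $D/3$ points, then $(A_n)^r\subset G\subset S_n\wr S_r$ for some $n\ge5$ and $r\geq1$. Here the action is on $r$-tuples of $k$-element subsets of $\{1,\dots,n\}$, so that $D=\binom nk^r$.

Our generators move $3D/d<D/3$ points, so the theorem applies. An element that permutes the $r$ coordinates non-trivially fixes at most $D/5$ points. Hence all generators lie in $(S_n)^r$, and primitivity forces $r=1$. A prime power that divides $\binom nk$ is at most $n$. Since $D=d^N$ is a prime power, we get $D=n$.
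\end{proof}

\subsection{Proofs of Theorem~\ref{thm:alt} and Corollary~\ref{cor:disc}}

Apply Theorem~\ref{thm:fibre} with $\tau=1/d$. Forms of weight less than $\tau$ are constants, so the inequality holds for all $\alpha\notin\Q$. By Lemma~\ref{lem:alt}, we can enlarge $\cT$ so that the Galois group of $Z_y$ contains $A_D$ for $y\notin\cT$. Every $\alpha\notin\Q$ is then a primitive element.

Choose $y$ and $\f$ as in \eqref{eq:system} and \eqref{eq:choice}, dehomogenizing at $z_0$. No solution is lost, since $y_0\ne0$ implies $z_0\ne0$. As $\tau(1-\tau)NDs=(1-1/d)\scrH$, the height bound follows.

For the size bound, we count real solutions. By a theorem of Davis \cite{Dav}, any real sequence $v_1>v_2<v_3>\cdots$ of length $d-1$ is the sequence of critical values, read from left to right, of a real polynomial of degree $d$ with $d-1$ distinct real critical points. Arrange the distinct numbers $y_0,\dots,y_{N+1}$ with the larger half in the odd positions. Each such arrangement gives a real point of $Z_y$, after translating the critical point labelled $N+1$ to $0$.

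A real point of $Y$ determines the order of the $z_i$ up to reversal. Reversal exchanges odd and even positions, because $d-1$ is even. So these points are distinct, and their number is
\[
R=\Big(\frac{d-1}2\Big)!^{\,2}\ge\Big(\frac{d-1}{2\mathrm e}\Big)^{d-1}\ge\frac{2d^2D}{(2\mathrm e)^d},
\]
where $\mathrm e=\exp(1)$. As $4\mathrm e^2<30$, we have $R^2/(17D)>30^{-d}D$. Lemma~\ref{lem:size} completes the proof of Theorem~\ref{thm:alt}.

The discriminant of the cover $\Phi$ is a constant times $\Theta^{2d^{N-1}}$. Outside a fixed finite set of primes, $\Delta_{K_y}$ therefore divides $\Theta(y)^{2d^{N-1}}$. Its valuations at the remaining primes are bounded in terms of $D$. Hence
\[
\log|\Delta_{K_y}|\le(d-1)(d-2)d^{N-1}h(y)+O(1).
\]
For our choice of $y$, every generator $\alpha$ has $\hgt(q_\alpha)\ge(1-1/d-\eps)d^{N-1}h(y)$. As $\eps\to0$, the ratio of the two leading terms tends to $1/(d(d-2))>d^{-2}$. The least height of a generator tends to infinity with $s$, so we obtain infinitely many fields. Since $d\le\log D$, this proves Corollary~\ref{cor:disc}. \qed

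\section{Proof of Proposition~\ref{prop:geom}}\label{sec:geom}

Put $\lambda=\deg P$, and suppose for a contradiction that
\begin{equation}\label{eq:small}
\lambda<\tau(1-\tau)D\delta\le D\delta/4.
\end{equation}
In particular, $\delta>0$.

We use Bogomolov's theorem \cite{Bog}; see also \cite{Laz}. Let $\cF$ be a vector bundle of rank $2$ on a smooth projective geometrically connected surface in characteristic zero, with $c_1^2>4c_2$. Then $\cF$ has a saturated subsheaf $\cO(-E)$ such that $-2E-c_1$ has positive square and positive degree on ample divisors, and
\begin{equation}\label{eq:bog}
c_2\ge-E\cdot(c_1+E).
\end{equation}
This subsheaf is the maximal destabilizing one. It is unique, and hence defined over the ground field.

\paragraph{The surface.}
Let $k=\C(p_0,\dots,p_N)$, with the $p_i$ indeterminates. Since $N\ge2$, the point $p$ does not lie on $y(B)$. Let $\Sigma\subset B_k\times\P^N_k$ be the ruled surface whose fibre over $b$ is the line through $y(b)$ and $p$. Let $S_0\subset B_k\times Y_k$ be its preimage under $\Phi$.

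Write the points of a ruling as $uy(b)+vp$. The coordinate $v$ is a section of $\cO(1)$ on $\Sigma$ that cuts out the graph of $y$. It follows that $\cO(1)^2=\delta$ on $\Sigma$, and that $C_k$ is a Cartier divisor of class $L$ on $S_0$. The image of the cycle $S_0$ in $Y_k$ has class $\delta L^{N-2}$.

Over the smooth complex variety $(B\times Y)\setminus C$, consider the rank $2$ vector bundle with fibre $\operatorname{span}(y(b),\Phi(x))\subset\C^{N+1}$ at $(b,x)$. The surface $S_0\setminus C_k$ is the generic fibre of the projection from this bundle to $\C^{N+1}$. So it is smooth and integral, and each of its line bundles comes from
\[
\operatorname{Pic}(B\times Y)=\operatorname{Pic}(B)\times\Z^m.
\]
As $C_k$ is a Cartier divisor, $S_0$ is integral, and it is smooth outside the finitely many singular points of $C_k$.

Let $S\to S_0$ be a resolution over $k$ that is an isomorphism over the smooth locus, and let $\widetilde C$ be the total transform of $C_k$. The generic fibre $\Lambda_\eta$ of $S\to B_k$ is a smooth complete intersection of $N-1$ divisors of class $L$ in $Y$. It is geometrically connected, and hence so is $S$.

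Let $\Lambda$ be the numerical class of a fibre. For $a\in\Z^m$, with the notation of \eqref{eq:chow}, we have on $S$
\begin{equation}\label{eq:numbers}
\begin{gathered}
L^2=D\delta,\qquad H\cdot L=D\delta\xi,\qquad H^2=D\delta\Big(\xi^2-\frac V{N-1}\Big),\\
L\cdot\Lambda=D,\qquad H\cdot\Lambda=D\xi,\qquad\Lambda^2=0.
\end{gathered}
\end{equation}
Exceptional divisors of the resolution are orthogonal to $H$, $L$ and $\Lambda$. By the Hodge index theorem, they have non-positive square.

Since $C$ is integral, $\widetilde C$ has only one non-exceptional component, and its class is $L$ minus an exceptional divisor. Therefore $\operatorname{Pic}(S)$ is generated by the $\cO(a)$, the pull-backs from $B$, and the exceptional curves.

\paragraph{An unstable bundle.}
Let $\cM$ be the pull-back of $\cO_C(P)$ to $\widetilde C$. It has degree $\lambda$. The sections $1$ and $-\gamma$ define a map $\cO_S^2\to\cM$. Its kernel $\cF$ is locally free of rank $2$, because $\cM$ has no non-zero subsheaf with finite support.

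The cokernel is the restriction of $\cM$ to the common zero scheme $W\subset\widetilde C$ of the two sections. This scheme lies above a finite subscheme of $C_k$, on which $\cO_C(P)$ is trivial. So the cokernel is $\cO_W$. The ideal of $W$ in $\cO_S$ is $\cO(-G)$ times an ideal of finite colength $\ell\ge0$, where $G$ is an exceptional divisor, possibly zero. The Chern characters of these sheaves on $S$ are
\[
\operatorname{ch}(\cM)=\big(0,\ L,\ \lambda-L^2/2\big),\qquad
\operatorname{ch}(\cO_W)=\big(0,\ G,\ \ell-G^2/2\big).
\]
From $\operatorname{ch}(\cF)=2-\operatorname{ch}(\cM)+\operatorname{ch}(\cO_W)$, we get
\[
c_1(\cF)=G-L,\qquad c_2(\cF)=\lambda+G^2-\ell.
\]
By \eqref{eq:small},
\[
c_1^2-4c_2=D\delta-4\lambda-3G^2+4\ell>0.
\]
Bogomolov's theorem gives a saturated subsheaf $\cO(-E)\subset\cF$. By the description of $\operatorname{Pic}(S)$, the bundle $\cO(E)$ is the product of some $\cO(a)$, the pull-back of a bundle of some degree $c$ on $B$, and $\cO(\Gamma)$ with $\Gamma$ exceptional. Numerically, $E=H+c\Lambda+\Gamma$.

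\paragraph{Numerical constraints.}
The inclusion $\cO(-E)\subset\cO_S^2$ is given by two sections $e_0,e_1$ of $\cO(E)$, not both zero. They satisfy $e_0=\gamma e_1$ on the generic fibre of $C_k\to B_k$. They restrict to sections of $\cO(a)$ on $\Lambda_\eta$, so $\xi\ge0$.

The class $L-G-2E$ lies in the positive cone and $\Lambda$ is nef. So their product $D(1-2\xi)$ is non-negative, and $\xi\le1/2$.

The curve $C_\infty=B_k\times\Phi^{-1}(p)$ lies in $S$ and is disjoint from $\widetilde C$. Away from $\widetilde C$ we have $\cF=\cO_S^2$, so by saturation $e_0$ and $e_1$ have only finitely many common zeros there. Hence $E\cdot C_\infty\ge0$. Both $H$ and $\Gamma$ have degree zero on $C_\infty$, and $\Lambda$ has degree $D$. So $c\ge0$.

Now \eqref{eq:bog} gives
\begin{align*}
\lambda&\ge E\cdot(L-G-E)-G^2\\
&=(H+c\Lambda)\cdot L-(H+c\Lambda)^2-(\Gamma^2+\Gamma\cdot G+G^2).
\end{align*}
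The last bracket equals $(\Gamma+G/2)^2+\frac34G^2$, which is non-positive. By \eqref{eq:numbers}, the terms involving $c$ add up to $cD(1-2\xi)\ge0$. We are left with
\begin{equation}\label{eq:key}
\frac\lambda{D\delta}\ge\xi(1-\xi)+\frac V{N-1}.
\end{equation}

\paragraph{Conclusion.}
Suppose first that $H^r(Y,\cO(a)\otimes L^{-r})=0$ for all $1\le r\le N-1$. The Koszul complex of $\Lambda_\eta$ in $Y$ then shows that $e_0$ and $e_1$ lift to forms of multi-degree $a$ over $k(B)$. These give a relation for $\gamma$. As $\gamma$ is free, we have $\tau\le\xi\le1/2$. Then \eqref{eq:key} contradicts \eqref{eq:small}.

Otherwise, one of these cohomology groups is non-zero. By the K\"unneth formula, there is a set $J$ of blocks with $\sum_{j\in J}n_j=r$ such that $b_j\ge r$ for all $j\notin J$. Put
\[
t=\sum_{j\notin J}n_j(b_j-\xi)=-\sum_{j\in J}n_j(b_j-\xi).
\]
Then $t\ge(N-r)(r-\xi)\ge r(N-r)(1-\xi)$. Applying the Cauchy--Schwarz inequality to each of the two sums gives
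\[
V\ge\frac{t^2}N\Big(\frac1{N-r}+\frac1r\Big)=\frac{t^2}{r(N-r)}\ge r(N-r)(1-\xi)^2\ge(N-1)(1-\xi)^2.
\]
So \eqref{eq:key} yields $\lambda/(D\delta)\ge1-\xi\ge1/2$, which again contradicts \eqref{eq:small}. \qed

\end{document}
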